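# A Nonlinear Brammer Theorem: Positive Stabilization and Inverse Optimality of Open-Loop Unstable Strict-Feedback Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse optimal designs for positive controls start from a global control Lyapunov function (CLF), which an open-loop unstable plant need not possess. For controllable linear plants, the obstruction is a real unstable eigenvalue. We extend this criterion to strict-feedback systems of any order whose nonlinearities are globally Lipschitz and, outside the actuated equation, satisfy Euler's identity asymptotically. Two scalar conditions, one on the steady-state input and one on a mean characteristic polynomial, yield a smooth CLF and positive, globally stabilizing, inverse optimal feedback laws. Within this class, the conditions are necessary and sufficient for bounded perturbations of nonsingular linear plants. We also treat three-species food chains harvested at the resource level, assuming bounded solutions, monotone responses and one nondegeneracy condition. Such a chain is globally stabilizable by a locally Lipschitz positive feedback if and only if, without harvesting, the top predator cannot remain nonincreasing and at or below its target forever. The chaotic Hastings–Powell chain passes this test.

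## 1. Introduction

We ask when a smooth system with a scalar positive input,

$$\dot\xi=f(\xi)+g(\xi)\,\omega,\qquad \omega>0, \tag{1}$$

has a global CLF, and with it an inverse optimal stabilizer. The state space is either $(0,\infty)^n$ with target $\mathbf 1$, or $\mathbb R^n$ with target $0$. Logarithms convert the first into the second. The input $\omega=1$ holds the state at the target.

**The missing CLF.** Krstic [1] converts a strict CLF for (1) into families of inverse optimal feedback laws by means of contractor and expander functions. That construction takes the CLF as given, as do the universal formulas in [3, 4]. Its main example is a neutrally stable predator–prey model, whose CLF was found in [2] by a design specific to that model. The conclusions of [1] leave three directions open: concrete classes such as strict-feedback systems, populations with more species, and open-loop unstable plants.

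Backstepping does not settle these questions. It produces inputs of both signs, and some strict-feedback systems cannot be globally stabilized by any positive input.

**The linear answer.** Saperstone and Yorke [5] and Brammer [6] showed that real eigenvalues are what prevents a controllable linear plant from being controlled by a scalar one-sided input. For stabilization, only the real eigenvalues in the closed right half-plane matter [7, 8]. Unstable oscillations are harmless, however quickly they grow. Related results cover convex processes [9] and Metzler systems [10].

For nonlinear population models, there are algebraic sufficient conditions for Lotka–Volterra systems [11] and backstepping designs for particular networks [12]. We know of no earlier global counterpart of the eigenvalue criterion for nonlinear strict-feedback systems.

**Results and contributions.**

1. *A criterion in every dimension* (Theorem 2). We consider globally Lipschitz strict-feedback systems whose unactuated nonlinearities satisfy Euler's identity asymptotically. It suffices that the steady-state input is positive on one half-line and that a mean characteristic polynomial is positive on $[0,\infty)$. Both tests involve only a two-dimensional surface in the state space.

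2. *Converse statements* (Theorem 3). The first condition is always necessary. Within the same class, the two conditions are necessary and sufficient for bounded perturbations of nonsingular linear plants. For the whole class, we characterize the stabilizability that survives added damping and a small model error.

3. *An exact criterion for three-species food chains* (Theorem 1). The resource is harvested, solutions are bounded, responses are monotone, and one borderline case is excluded. No global Lipschitz bound is needed, and the criterion refers only to the unharvested dynamics.

Each sufficiency result delivers a static feedback, a smooth CLF, and inverse optimality for every contractor of [1].

**Ideas used.** A large positive input can always launch a fast exponential motion that dominates the initial state. The feedback of Theorem 2 then lowers the *growth rate* of this motion slowly to zero, and returns along the steady states. This adapts the quasi-static deformation of Coron and Trélat [13] from paths of equilibria to paths of exponential motions. Advancing only while a tracking error is small is the principle of reference governors [14]. Here the governed variable is a function of the state, so no controller state is added. We also use high-gain scaling of triangular systems [15], the index of a stable equilibrium [16], and Ważewski's principle [17].

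**Organization.** Section 2 contains two preparatory lemmas. Section 3 treats the food chain, where the obstruction is easiest to see. Sections 4–6 state the general theorem, construct the feedback, and prove the converses; they can be read independently of Section 3. Section 7 gives examples.

## 2. From Stabilization to Inverse Optimality, and an Obstruction at Steady State

We call (1) *positively stabilizable* if some locally Lipschitz feedback $k>0$ makes the target globally asymptotically stable. Throughout, $s^\pm=\max\{\pm s,0\}$.

A contractor $\Theta$ in the sense of [1, Lemma 1] is, in particular, an increasing $C^1$ diffeomorphism of $(0,\infty)$ that fixes $1$. Its expander is $\Sigma=\Theta^{-1}$. Its penalty $\Psi$ is strictly convex, has minimum $\Psi(1)=0$, and satisfies

$$\Theta(s)=s-\Psi(s)/\Psi'(s),\qquad s\ne1. \tag{2}$$

An example is the Volterra penalty $\Psi(s)=s-1-\ln s$.

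The first lemma, proven in Appendix A, combines a converse Lyapunov theorem with the expander redesign of [1].

**Lemma 1 (A nonnegative stabilizer suffices).** *Suppose that a locally Lipschitz feedback $k\ge0$, equal to $1$ at the target, is globally asymptotically stabilizing. Suppose also that $k$ is $C^1$ near the target and that the closed-loop linearization is Hurwitz. Then there are a smooth, proper, positive definite $V$ and a smooth $\ell>0$ such that, with $\omega_0=\exp(-\ell\,L_gV)$, the function*

$$q=-L_fV-\omega_0L_gV$$

*is positive definite. For every contractor, the positive feedback $\omega^*=\Sigma(\omega_0)$ is globally asymptotically stabilizing. For a finite weight $r(\xi)>0$, it minimizes*

$$\int_0^\infty\big[q(\xi)+r(\xi)\Psi(\omega)\big]dt \tag{3}$$

*among the positive inputs that drive the state to the target. The minimum is $V(\xi(0))$.*

When the conclusion of Lemma 1 holds, we call (1) *optimally stabilizable*. Such a system is positively stabilizable, and $V$ satisfies the CLF condition $L_gV\ge0\Rightarrow L_fV<0$ away from the target.

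The second lemma is proven in Appendix B.

**Lemma 2 (Steady-state obstruction).** *On an open set containing the target $0$, consider the smooth system*

$$\dot x_i=F_i(x_1,\dots,x_{i+1})\quad(i<n),\qquad \dot x_n=F_n(x)+b\,\omega,$$

*with $\partial F_i/\partial x_{i+1}>0$ and $b>0$. Let $\bar x(y)$, $y\ge0$, be a continuous curve of steady states with $\bar x(0)=0$ and $\bar x_1(y)=y$, held by the real inputs $\bar\omega(y)$. Every locally Lipschitz global asymptotic stabilizer $k$ satisfies*

$$k(\bar x(y))<\bar\omega(y),\qquad y>0 .$$

## 3. Food-Chain Benchmark: An Exact Criterion

Consider a harvested resource $X$, a consumer $Y$ and a top predator $Z$:

$$\dot X=\big(G(X,Y,Z)-b\,\omega\big)X,\qquad \dot Y=H(X,Y,Z)\,Y,\qquad \dot Z=Q(Y)\,Z. \tag{4}$$

**Assumption 1.** The functions $G,H,Q$ are smooth on the closed orthant, with

$$H_X>0,\qquad H_Z\le0,\qquad Q'>0,\qquad H(0,1,0)<0 .$$

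The target is an equilibrium: $G(\mathbf 1)=b>0$ and $H(\mathbf 1)=Q(1)=0$. Every solution with a nonnegative input is bounded in forward time.

For each $Z\in[0,1]$ there is then a unique $\bar X(Z)\in(0,1]$ with $H(\bar X(Z),1,Z)=0$. The state $(\bar X(Z),1,Z)$ is held by the input

$$\bar\omega(Z)=G(\bar X(Z),1,Z)/b .$$

A *declining solution* is a solution of (4) in the open orthant, with $\omega\equiv0$, such that $Z\le1$ and $\dot Z\le0$ for all $t\ge0$. Constant solutions are included. Declining solutions play the role of real unstable modes.

**Theorem 1 (Three-species chains).** *Let Assumption 1 hold and let $\bar\omega(0)\neq0$. The following are equivalent:*

1. *System (4) is positively stabilizable.*
2. *System (4) is optimally stabilizable.*
3. *There is no declining solution.*

*Proof.* The implication $2\Rightarrow1$ is immediate.

*Proof of $3\Rightarrow2$.* A zero of $\bar\omega$ in $(0,1]$ would give a constant declining solution. Since $\bar\omega(1)=1$ and $\bar\omega(0)\ne0$, the arc of steady states extends to an interval $Z\in[0,1+\eta]$ on which $\bar\omega>0$.

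For $\delta>0$, define

$$y=-\ln Z,\qquad \theta(y)=-\tfrac\delta4\tanh\tfrac y2,\qquad v=\dot y-\theta(y),\qquad \sigma=\dot v+v .$$

Both $v$ and $\sigma$ are smooth functions of the state on the closed orthant, and

$$\dot y=\theta(y)+v,\qquad \dot v=\sigma-v,\qquad \dot\sigma=\alpha+\beta\omega, \tag{5}$$

where $\alpha$ is smooth and $\beta=b\,Q'(Y)\,XY H_X$. Choose $X_0>0$ with $H(X_0,1,0)<0$. For small $\delta$, two facts hold.

- (a) We have $\alpha<-4\delta$ whenever $|v|\le3\delta$, $|\sigma|\le2\delta$ and $Z\le1+\eta$. Indeed, as $\delta\to0$ this set shrinks to the compact arc of steady states, where $\alpha=-\beta\bar\omega<0$.
- (b) We have $\sigma>2\delta$ whenever $|v|\le3\delta$ and $X\le X_0$. Indeed, $Y$ is then close to $1$, $\sigma=-Q'(Y)YH+O(\delta)$, and $H\le H(X_0,Y,0)$.

Fix such a $\delta$. Choose $K>0$ so large that

$$\sqrt{2/K}\int_0^\infty \frac{e^t\,dt}{\sqrt{e^{4t}-1}}\le\frac\delta2 . \tag{6}$$

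Let $\chi(v,\sigma)\in[0,1]$ be smooth, equal to $1$ on $\{|v|\le2\delta,\ \sigma\le\delta\}$, and zero outside $\{|v|<3\delta,\ \sigma<2\delta\}$. Use the feedback

$$\boxed{\,k=\frac{\chi}{\beta}\,\Big(-2\sigma+K(\sigma^-)^3-\alpha\Big)^+\,} \tag{7}$$

By (b), $k$ is bounded on bounded sets. Closed-loop solutions therefore exist for all $t\ge0$ in the open orthant. By (a), near the target $k$ is $C^1$ and $\dot\sigma=-2\sigma+K(\sigma^-)^3$. Hence $k(\mathbf 1)=1$, and (5) has a Hurwitz linearization. It remains to prove convergence.

Consider an interval, starting at $t_1$, on which $|v|\le2\delta$. There $u=\sigma^-$ satisfies $\dot u\le-2u-Ku^3$, so

$$u(t_1+t)\le\sqrt{2/K}\,(e^{4t}-1)^{-1/2}.$$

With (5) and (6), this gives

$$v(t_1+t)\ge e^{-t}\big(v(t_1)-\delta/2\big). \tag{8}$$

Since $Z$ is bounded, $v(t_0)\ge-\delta$ at some time $t_0$. By (8), $v$ never reaches $-2\delta$ afterwards, and once $v\ge2\delta$ it stays positive forever. In either case,

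$$v(t)\ge-\tfrac32\delta e^{-(t-t_0)},\qquad t\ge t_0 .$$

Thus $\liminf v\ge0$, and (5) gives $\liminf y\ge0$. From some time on, therefore, $Z\le1+\eta$ and $v>-2\delta$.

After that time, (a) and (5) show that the solution cannot leave the set

$$\mathcal D=\{v\le3\delta,\ \sigma\le2\delta\}.$$

Suppose that it never enters $\mathcal D$. Then $k=0$, and $\dot v>2\delta-v$ whenever $v\le3\delta$. Eventually $v\ge\delta$ and $\dot y\ge3\delta/4$. A tail of the solution is then declining, which is excluded.

Inside $\mathcal D$, (a) gives $\dot\sigma\le-2\sigma$ whenever $\sigma\ge0$. Hence $\s... $ more precisely $\sigma^+\to0$ and $\limsup v\le0$, so $v\to0$. The bound on $u$ then gives $\sigma\to0$, and (5) gives $y\to0$. The state converges to $\mathbf 1$, and Lemma 1 applies.

*Proof of $1\Rightarrow3$.* Let $k>0$ be a stabilizer. Lemma 2, in the coordinates $(-\ln Z,-\ln Y,-\ln X)$, gives $0<k<\bar\omega$ at the steady states with $0<Z<1$.

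Suppose that a declining solution exists. Along it, $Y\le1$. If $Y=1$ at some $t>0$, then $\dot Y=0$ and $\ddot Y=bXH_X\bar\omega>0$, which is impossible. So $Y<1$ and $Z$ is strictly decreasing for $t>0$. We can therefore write $Y=\tilde Y(Z)$ along this solution, for $Z$ in an open interval $I\subset(0,1)$.

Consider the connected open set

$$\mathcal B=\{X>0,\ Z\in I,\ \tilde Y(Z)<Y<1\}.$$

Closed-loop solutions in $\mathcal B$ satisfy $Q(\tilde Y(Z))Z\le\dot Z<0$. By comparison with the declining solution, $Z$ cannot leave $I$ in finite time. Since each solution converges to $\mathbf 1$, it must leave $\mathcal B$ through one of the two disjoint faces

$$D_1:=1-Y=0,\qquad D_2:=Y-\tilde Y(Z)=0 .$$

Points with $D_1=\dot D_1=0$ are steady states, and there

$$\ddot D_1=-bXH_X(\bar\omega-k)<0 .$$

Because $H_X>0$, points with $D_2=\dot D_2=0$ lie on the declining solution. There $\ddot D_2$ vanishes for zero input, so in closed loop

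$$\ddot D_2=-bXYH_Xk<0 .$$

Thus no solution reaches a face tangentially from inside $\mathcal B$. The initial states that first exit through a given face form an open set. Each of these two sets is nonempty, since it contains the points of $\mathcal B$ near a tangency point on that face. They partition $\mathcal B$, contradicting connectedness. $\square$

**Example 1 (Hastings–Powell chain).** The model [19] has

$$G=1-X-\frac{5Y}{1+3X},\qquad H=\frac{5X}{1+3X}-0.4-\frac{0.1Z}{1+2Y},\qquad Q=\frac{0.1Y}{1+2Y}-0.01 .$$

Simulations of the unharvested system show a chaotic attractor. We claim that *every coexistence steady state with a positive harvesting rate is optimally stabilizable*.

Such a state $(X^*,1/8,Z^*)$ has $X^*>2/19$ and harvesting rate $w(X^*)>0$, where

$$w(X)=1-X-\frac{5}{8(1+3X)} .$$

The function $w$ is concave and $w(0)>0$. It is therefore positive up to its unique positive zero $X^\circ>X^*$. Solutions are bounded because

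$$\tfrac{d}{dt}(X+Y+Z)\le X(1-X)-0.4Y-0.01Z .$$

After the target is rescaled to $\mathbf 1$, the hypotheses of Theorem 1 hold.

A declining solution would have $Y\le1/8$, hence $\liminf X\ge X^\circ$, and $Z\to Z_\infty\le Z^*$. If $Z_\infty>0$, Barbalat's lemma gives $Y\to1/8$. Whether $Z_\infty$ is zero or positive, we obtain $\liminf H>0$. This contradicts $Y\le1/8$.

## 4. A Brammer Criterion for Strict-Feedback Systems of Any Order

For $n\ge2$, consider on $\mathbb R^n$ the system

$$\dot x_i=x_{i+1}+\varphi_i(x_1,\dots,x_i)\quad(i<n),\qquad \dot x_n=\varphi_n(x)+\omega . \tag{9}$$

We write it as $\dot x=F(x)+e_n\omega$, with $F(0)+e_n=0$. A positive state-dependent gain in front of $\omega$ can be divided out without affecting positivity.

**Assumption 2.** All $\varphi_i$ are smooth with bounded gradients. For $i<n$,

$$\nabla\varphi_i(x)\cdot x-\varphi_i(x)=o(|x|)\qquad\text{as }|x|\to\infty . \tag{10}$$

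Condition (10) is Euler's identity at infinity. It holds for linear functions, for functions of one variable whose derivative has limits at $\pm\infty$, and for sums of these. It imposes no restriction on bounded sets, and none on $\varphi_n$.

For real $y$ and $\lambda$, define recursively

$$\bar x_1=y,\qquad \bar x_{i+1}=\lambda\bar x_i-\varphi_i(\bar x),\qquad \bar\omega(y,\lambda)=\lambda\bar x_n-\varphi_n(\bar x). \tag{11}$$

The input $\bar\omega(y,\lambda)$ produces the velocity $\dot x=\lambda x$ at the state $\bar x(y,\lambda)$. In particular, $\bar\omega(y,0)$ is the steady-state input.

Differentiation in $y$ gives $(\lambda I-DF(\bar x))\,\bar x_y=e_n\bar\omega_y$. The $(n,1)$ cofactor of this matrix is $1$, and $\bar\omega(0,\lambda)=1$. Therefore

$$\bar\omega(y,\lambda)=1+\int_0^y\det\big(\lambda I-DF(\bar x(y',\lambda))\big)\,dy' . \tag{12}$$

For this reason we call

$$\Delta(\lambda)=\liminf_{y\to\infty}\frac{\bar\omega(y,\lambda)}{y}$$

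the *mean characteristic polynomial*, although it need not be a polynomial. If $F(x)=Ax+O(1)$, then (11) gives $\Delta(\lambda)=\det(\lambda I-A)$.

By (11), $\bar\omega(y,\lambda)/y$ is locally Lipschitz in $\lambda$, uniformly for $y\ge1$. Hence $\Delta$ is continuous. By (12), $\Delta(\lambda)\to\infty$ as $\lambda\to\infty$.

**Theorem 2 (Nonlinear Brammer theorem).** *Let Assumption 2 hold, and suppose that*

$$\bar\omega(y,0)>0\quad\text{for all }y\ge0, \tag{C1}$$

$$\Delta(\lambda)>0\quad\text{for all }\lambda\ge0. \tag{C2}$$

*Then (9) is optimally stabilizable.*

In particular, the linear test can be applied point by point.

**Corollary 1 (Jacobian test).** *Let Assumption 2 hold. If no matrix in the closure of $\{DF(x):x\in\mathbb R^n\}$ has an eigenvalue in $[0,\infty)$, then (9) is optimally stabilizable.*

*Proof.* The characteristic polynomials are monic and have no root in $[0,\infty)$, so they are positive there. By compactness, for each $\lambda\ge0$ the integrand in (12) has a positive lower bound. $\square$

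## 5. Construction of the Feedback: Proof of Theorem 2

Differential inequalities for norms hold almost everywhere. When $n=2$, the variables $\zeta,p,E$ below are absent, and statements about them are omitted.

### Step 1. Making the growth rate a coordinate

For $L\ge1$, put

$$z=\mathbf 1+Mx,\qquad (Mx)_i=\sum_{j=1}^i\binom{i-1}{j-1}L^{1-j}x_j .$$

In this section, a dot denotes the derivative with respect to $\tau=Lt$. Pascal's rule gives

$$\dot z_i=z_{i+1}-z_i+\psi_i(z_1,\dots,z_i),\qquad \psi_i=\sum_{j\le i}\binom{i-1}{j-1}L^{-j}\varphi_j,\qquad i<n .$$

Here $\psi(\mathbf 1)=0$ and $\sup|D\psi|=O(1/L)$. For fixed $L$, (10) gives $D\psi(z)z-\psi(z)=o(|z|)$.

Write $z=(\zeta,\rho,s)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$. Then

$$\dot\zeta=A_0\zeta+b_0\rho+\hat\psi(\zeta),\qquad \dot\rho=s-\rho+\psi_{n-1},$$

where $A_0$ is the shift matrix minus the identity, $b_0$ is the last unit vector, and $\hat\psi=(\psi_1,\dots,\psi_{n-2})$.

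Choose $c\in(0,1]$ such that $w^{\rm T}A_0w\le-3c|w|^2$ for all $w$. Fix $L$ so large that

$$\sup|D\psi|\le\min\{c,\ 2^{-n}/\sqrt n\}. \tag{13}$$

Then

$$\tfrac d{d\tau}|\zeta|\le-2c|\zeta|+|\rho|+\tfrac12,\qquad \tfrac d{d\tau}|\zeta-\mathbf 1|\le-2c|\zeta-\mathbf 1|+|\rho-1| . \tag{14}$$

Let $P=4/c$ and

$$\mathcal C=\{\rho\ge\tfrac12,\ |\zeta|\le P\rho\}.$$

Choose a smooth function $N(\zeta,\rho)$ that has bounded gradient, is comparable to $1+|\zeta|+|\rho|$, and equals $\rho$ on $\mathcal C$. It can be obtained by blending $\rho$ with $\sqrt{1+|\zeta|^2+\rho^2}$, using cutoffs in $\rho$ and $|\zeta|/\rho$. Define

$$h=\frac{\dot\rho}{N},\qquad \theta(\rho)=-\theta_0\tanh(\rho-1),\qquad v=h-\theta(\rho).$$

The constant $\theta_0\in(0,1]$ is fixed in Step 3, and all constants chosen before it are independent of it. On $\mathcal C$, $h$ is the growth rate $\dot\rho/\rho$. The variables $(\zeta,\rho,v)$ are global coordinates, with

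$$\dot\rho=\big(v+\theta(\rho)\big)N,\qquad \dot v=\alpha+\beta\omega,\qquad \beta=\frac{L^{-n}}{N}>0 . \tag{15}$$

We need three estimates.

*Attraction to the cone.* Let $P'\in[P/2,P]$, $\rho\ge\frac12$ and $|\zeta|\ge P'\rho$. Then (14) gives $\frac d{d\tau}|\zeta|\le-c|\zeta|$, and $N=O(|\zeta|)$. So there is $h_0\in(0,c]$ such that, at these points,

$$h\ge-h_0\quad\Longrightarrow\quad \tfrac d{d\tau}\big(|\zeta|-P'\rho\big)\le-\tfrac c2|\zeta|\le-\tfrac12 . \tag{16}$$

*Large growth rates.* We have $|\dot\zeta|=O(N)$ and, for zero input, $\ddot\rho=O(N(1+|h|))$. Since $\dot v=\ddot\rho/N-h\dot N/N-\theta'(\rho)\dot\rho$, it follows that

$$\alpha=-h^2+O(1+|h|)\quad\text{on }\mathcal C,$$

and that $\alpha=O(1+h^2)$ when $(\zeta,\rho)$ is bounded. Choose $\Lambda\ge2$ such that

$$v\ge\Lambda\quad\Longrightarrow\quad |\dot\zeta|\le\dot\rho\ \text{ everywhere, and }\ \alpha\le-1\ \text{ on }\mathcal C . \tag{17}$$

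*Deviation from exponential motion.* On $\mathcal C$, define the functions of the state

$$p=\zeta/\rho,\qquad E=\dot p=(A_0-hI)p+b_0+\hat\psi(\zeta)/\rho .$$

Using $\dot\zeta/\rho=E+hp$ and $s/\rho=h+1-\psi_{n-1}/\rho$, we compute

$$\dot E=(A_0-hI+D\hat\psi)E-p\,\dot h+h\,\frac{D\hat\psi\,\zeta-\hat\psi}{\rho},$$

$$\frac d{d\tau}\frac s\rho=\dot h-D_\zeta\psi_{n-1}E-h\,\frac{D\psi_{n-1}z-\psi_{n-1}}{\rho}.$$

Also $\dot h=\dot v+\theta'(\rho)\rho h$. By (10), there is therefore a bounded function $d(\rho)\ge0$, tending to zero at infinity, with the following property. On $\mathcal C\cap\{h\ge-c\}$, for every real input,

$$\tfrac d{d\tau}|E|\le-c|E|+P|\dot v|+|h|\,d(\rho), \tag{18}$$

$$|\dot z-hz|\le\rho\,\big(2|E|+|\dot v|+|h|\,d(\rho)\big). \tag{19}$$

### Step 2. Nearly exponential motions use positive input

This is the only step that uses (C1) and (C2).

**Lemma 3.** *There are $\nu\in(0,\frac12)$ and $R_0$ with the following property. Let $\rho\ge1-\nu$ and $\mu\in[0,\Lambda+2]$, with $\mu=0$ or $\rho\ge R_0$. If a real input $\omega$ gives $|\dot z-\mu z|\le\nu\rho$, then $\omega>0$.*

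*Proof.* Otherwise there is a sequence of counterexamples with $\nu\to0$ and $R_0\to\infty$. Put $\lambda=L\mu$ and $\epsilon=\nu\rho+\mu$. In the original variables,

$$F(x)+e_n\omega-\lambda x=O(\epsilon).$$

Comparing with (11) one row at a time gives

$$x=\bar x(x_1,\lambda)+O(\epsilon),\qquad \omega=\bar\omega(x_1,\lambda)+O(\epsilon). \tag{20}$$

The vector $w=M\bar x(x_1,\lambda)$ satisfies

$$w_1=x_1,\qquad w_{i+1}=(1+\mu)w_i-\psi_i(\mathbf 1+w).$$

If $x_1\ne0$, induction with (13) gives $|\psi_i(\mathbf 1+w)|\le|w_i|/2$ and $w_{i+1}/w_i\ge\frac12$. Thus $w_{n-1}/x_1$ lies between two fixed positive constants. By (20), $\rho-1=w_{n-1}+O(\epsilon)$.

Suppose that $\rho\to\infty$ along a subsequence. Then $\epsilon=o(\rho)$, so $x_1$ is eventually at least a fixed positive multiple of $\rho$. Pass to a further subsequence on which $\lambda$ converges. Condition (C2) and the uniform Lipschitz dependence on $\lambda$ give $\liminf\bar\omega(x_1,\lambda)/x_1>0$. By (20), $\omega>0$ eventually.

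If instead $\rho$ is bounded, then eventually $\mu=0$, and $\epsilon\to0$. Along a subsequence, $x_1\to y\ge0$ and $\omega\to\bar\omega(y,0)>0$. Both cases are contradictions. $\square$

### Step 3. The feedback and an invariant tube

Let $C_1$ bound $|z|/\rho$ on $\mathcal C\cap\{|h|\le1\}$. Put $\delta=\nu/8$ and $\kappa=c\delta/(4P)$. Choose $R\ge R_0$ and $v_0>0$ such that

$$(\Lambda+2)\sup_{\rho\ge R}d(\rho)\le\frac{c\delta}4,\qquad 2v_0\sup d\le\frac{c\delta}4,\qquad 2v_0\le\min\Big\{h_0,\frac{\nu}{2C_1}\Big\}.$$

Set $\theta_0=v_0/2$ and $v_1=\theta(1-\nu)/2>0$. On $\mathcal C$, let

$$m=\min\Big\{\rho-1+\nu,\ \ P-|p|,\ \ \delta-|E|,\ \ v+v_1,\ \ \Lambda+1-v,\ \ \max\{v_0-v,\ \rho-R\}\Big\}.$$

Extended by zero outside $\mathcal C$, the function $m^+$ is locally Lipschitz. Define the open tube $\mathcal T=\{m^+>0\}$ and the feedback

$$\boxed{\ \chi=\min\big\{1,\max\{m^+,v-\Lambda\}\big\},\qquad \sigma=-\kappa\min\{v,\chi\},\qquad k=\frac{(\sigma-\alpha)^+}{\beta}\ } \tag{21}$$

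This feedback is nonnegative and locally Lipschitz. In closed loop,

$$\dot v=\max\{\alpha,\sigma\}. \tag{22}$$

*The clipping is inactive in $\mathcal T$.* There $|\sigma|\le\kappa$, and one of two cases holds:

- $v<v_0$, so $|h|\le2v_0$;
- $v\ge v_0$, so $\rho>R$ and $0<h\le\Lambda+2$.

In both cases $h\ge-h_0$ and $|h|d(\rho)\le c\delta/4$. By (19), the input $(\sigma-\alpha)/\beta$ gives

$$|\dot z-hz|\le3\delta\rho\le\nu\rho/2 .$$

Lemma 3 applies with $\mu=0$ in the first case and $\mu=h$ in the second. This input is therefore positive, and $\dot v=\sigma$ throughout $\mathcal T$.

*Solutions in $\mathcal T$ stay there and converge.* We check that every entry of $m$ remains bounded away from zero.

- The variable $v$ moves monotonically toward $0$ without changing sign. This controls the fourth and fifth entries.
- By (18), $\frac d{d\tau}|E|\le-c|E|+c\delta/2$. This controls the third.
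- By (16), $|p|$ never exceeds the larger of its initial value and $P/2$.
- We have $\dot\rho>0$ whenever $\theta(\rho)\ge v_1$, in particular near $\rho=1-\nu$.
- If initially $v<v_0$, the last entry stays bounded away from zero. Otherwise $\rho-R$ is positive and nondecreasing while $v\ge v_0/2$, and afterwards $v_0-v\ge v_0/2$.

Bounded $v$ excludes finite escape, since $|\dot\zeta|+|\dot\rho|=O(N)$. Because $\chi$ has a positive lower bound along the solution, $v\to0$. Then (15) gives $\rho\to1$, and (14) gives $\zeta\to\mathbf 1$.

At the target we have $\rho=1$, $v=0$ and $E=0$. Also $|p|<P/2$ there, since otherwise (16) would fail at an equilibrium. So the target belongs to $\mathcal T$. Near it, $k$ is smooth and $\dot v=-\kappa v$. It follows that $k=1$ at the target, and that the linearization is block triangular and Hurwitz.

### Step 4. Every solution enters the tube

Suppose that a maximal closed-loop solution never enters $\mathcal T$. Along it, $\chi=\min\{1,(v-\Lambda)^+\}$, so

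$$\dot v\ge\kappa v^-\ge0\qquad\text{whenever }v\le\Lambda . \tag{23}$$

If $v<\Lambda$ throughout, then $v$ is bounded and the solution is complete. By (23), $v$ increases to a limit in $[0,\Lambda]$.

Otherwise $v\ge\Lambda$ from some time on. Then $\dot\rho\ge N$ and $|\dot\zeta|\le\dot\rho$. We claim that $\rho\to\infty$. If $\rho$ were bounded, the maximal interval would be finite, $\zeta$ would be bounded, and $\int h\,d\tau$ would be finite. Since $|\dot v|=O(hv)$ in that case, Gronwall's inequality would also bound $v$. This contradicts maximality.

Since $\rho\to\infty$, $|\dot\zeta|\le\dot\rho$ and $P>1$, the solution enters $\mathcal C$ and remains there. By (17) and (22), $\dot v=\sigma$ from then on. So the solution is complete, and $v$ decreases to $\Lambda$.

In both cases,

$$v\to v_\infty\in[0,\Lambda],\qquad \int_0^\infty|\dot v|\,d\tau<\infty .$$

Since $N$ has a positive lower bound, (15) leaves two possibilities:

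- If $v_\infty<\theta_0$, then $\rho$ converges to the root $\rho_\infty\ge1$ of $v_\infty+\theta(\rho)=0$, and $h\to0$.
- If $v_\infty\ge\theta_0$, then $\rho\to\infty$ and $h\to v_\infty-\theta_0\ge0$.

In either case, (16) gives $|p|\le P/2$ eventually, and $h\,d(\rho)\to0$. Inequality (18) then gives $E\to0$. All entries of $m$ are eventually positive, so the solution enters $\mathcal T$. This is a contradiction.

Thus (21) satisfies the hypotheses of Lemma 1, and Theorem 2 follows. $\square$

## 6. Necessity of the Conditions

**Theorem 3 (Converses).** *Let Assumption 2 hold.*

*(a) If (9) is positively stabilizable, then (C1) holds.*

*(b) Suppose that $F(x)-Ax$ is bounded for a nonsingular matrix $A$. Then (9) is positively stabilizable if and only if (C1) holds and $A$ has no positive real eigenvalue. In that case it is optimally stabilizable.*

*(c) The inequalities $\bar\omega(y,\lambda)>0$ and $\Delta(\lambda)>0$ hold for all $y,\lambda\ge0$ if and only if, for every $\lambda\ge0$, there is $\epsilon>0$ such that*

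$$\dot x=F(x)-\lambda x+e_n(\omega+\epsilon x_1) \tag{24}$$

*is positively stabilizable.*

*Proof.* Part (a) follows from Lemma 2.

For (b), we have $\Delta(\lambda)=\det(\lambda I-A)$, so sufficiency follows from Theorem 2. Conversely, let $w^{\rm T}A=\lambda w^{\rm T}$ with $\lambda>0$ and $w\ne0$. The strict-feedback structure forces $w_n\ne0$, so we may take $w_n=1$. For every nonnegative input,

$$\tfrac d{dt}\,w^{\rm T}x\ge\lambda\,w^{\rm T}x-C$$

with a constant $C>0$. Solutions starting in $\{w^{\rm T}x>C/\lambda\}$ cannot converge to $0$. Together with (a), this proves (b).

For (c), system (24) satisfies Assumption 2. Its input function (11), at growth rate $\lambda'$, is

$$\bar\omega(y,\lambda+\lambda')-\epsilon y .$$

If (24) is positively stabilizable, then (a) gives $\bar\omega(y,\lambda)>\epsilon y$ for all $y\ge0$. Both inequalities follow.

Conversely, under the two inequalities, the numbers $\inf_{y>0}\bar\omega(y,\lambda)/y$ and $\inf_{\lambda'\ge0}\Delta(\lambda')$ are positive. For any $\epsilon>0$ below both, Theorem 2 applies to (24). $\square$

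## 7. Examples with Arbitrarily Many Species or Stages

**Example 2 (An unstable chain harvested at the top).** Let $n$ be even and put $l_i=\ln\xi_i$. Consider the Gompertz food chain

$$\dot\xi_i=\big(l_{i-1}-l_{i+1}+a_i(l_i)\big)\xi_i,\qquad l_0=0,\quad l_{n+1}=\omega-1 .$$

Assume that each $a_i$ is smooth, $a_i(0)=0$, $a_i'$ has limits at $\pm\infty$, and

$$\sup|a_i'|<2\sin\frac{\pi}{2n+2}. \tag{25}$$

If every $a_i'$ has a positive lower bound, then $|l|$ grows exponentially along every nonconstant solution with $\omega=1$.

The coordinates $x_i=(-1)^{n+1-i}l_i$ give the form (9). The Jacobian is $J+\operatorname{diag}(a_i')$, where $J$ is skew-symmetric with eigenvalues $2\mathrm i\cos\frac{j\pi}{n+1}$, $j=1,\dots,n$. For real $\lambda$, the least singular value of $\lambda I-J$ is at least the right side of (25). Corollary 1 therefore shows that the chain is optimally stabilizable by positive harvesting of the top predator alone.

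**Example 3 (Stocking a stage-structured population).** On $(0,\infty)^n$, consider

$$\dot\xi_i=\mu_i(\xi_{i+1}-\xi_i)\quad(i<n),\qquad \dot\xi_n=B(\xi)-\mu_n\xi_n+\omega,$$

with $\mu_i>0$ and $B(\mathbf 1)+1=\mu_n$. The recruitment $B\ge0$ is the restriction of any bounded smooth function on $\mathbb R^n$ with bounded gradient. It need not be monotone.

This system is positively stabilizable, and then optimally stabilizable, if and only if

$$B(s\mathbf 1)<\mu_ns\qquad\text{for all }s\ge1 . \tag{26}$$

Indeed, translation and diagonal scaling give (9) with a Hurwitz linear part, and (26) is (C1). The open orthant is invariant under the feedback (21), so Lemma 1 applies on the orthant. Necessity follows from Lemma 2.

In biological terms, the only obstruction is an unstocked equilibrium above the target. Population cycles and chaos create no further obstruction.

## 8. Conclusions

For the strict-feedback class of Assumption 2, the CLF required in [1] exists whenever two scalar functions are positive. Within this class, the test is exact for bounded perturbations of nonsingular linear plants. For the resource-harvested three-species chains of Theorem 1, the exact obstruction is a monotone decline of the top predator without harvesting.

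Three limitations remain. We have not shown that (C2) is necessary for every individual system satisfying Assumption 2, and the case $\min_{\lambda\ge0}\Delta(\lambda)=0$ is not decided. Lotka–Volterra chains of arbitrary length lie outside Theorem 2, because their nonlinearities are exponential in logarithmic coordinates. Finally, the stabilizers (7) and (21) are explicit, but the value function comes from a converse theorem and has no closed form.

## Appendix A. Proof of Lemma 1

Use coordinates $x\in\mathbb R^n$ with target $0$. By Kurzweil's theorem [18], a globally asymptotically stable equilibrium of a locally Lipschitz vector field has a smooth, proper, positive definite Lyapunov function $V_1$ with negative definite derivative.

Let $V_2$ be a quadratic Lyapunov function of the closed-loop linearization. Choose $\epsilon>0$ such that $\dot V_2\le-a|x|^2$ on $\{V_2\le2\epsilon\}$ for some $a>0$. Choose $\eta>0$ with $\{V_1\le\eta\}\subset\{V_2<\epsilon\}$.

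Let $\pi_1$ be smooth and unbounded, zero on $[0,\eta]$, with positive derivative beyond $\eta$. Let $\pi_2$ be smooth and nondecreasing, equal to the identity on $[0,\epsilon]$ and constant beyond $2\epsilon$. Then

$$V=\pi_1(V_1)+\pi_2(V_2)$$

is a proper strict Lyapunov function that equals $V_2$ near $0$.

Put $\gamma=L_gV$. For a constant $\ell>0$, let

$$q_\ell=-L_fV-\gamma e^{-\ell\gamma}.$$

This function is nondecreasing in $\ell$. At each $x\ne0$ it is positive for large $\ell$. If $\gamma<0$, it tends to $+\infty$. If $\gamma\ge0$, it tends to $-L_fV>k\gamma\ge0$.

Near $0$ we have $|k-1|\le C|x|$. Wherever also $|\ell\gamma|\le1$,

$$q_\ell\ge a|x|^2-C|x||\gamma|+\tfrac12\ell\gamma^2 .$$

For a large fixed $\ell$, this is positive on a punctured neighborhood of $0$. A partition of unity and the monotonicity in $\ell$ now give a smooth $\ell(x)>0$ for which $q=q_{\ell(x)}$ is positive definite.

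The sign of $\omega^*-1$ is opposite to that of $\gamma$. Define $r=-\gamma/\Psi'(\omega^*)>0$ where $\gamma\ne0$, and $r=1$ elsewhere. By convexity, $\omega^*$ minimizes $r\Psi(\omega)+\gamma\omega$. By (2), the minimum is $\gamma\,\Theta(\omega^*)=\gamma\omega_0$. Hence

$$q+r\Psi(\omega)+L_fV+\omega L_gV\ge0,$$

with equality at $\omega^*$. Equality gives $\dot V\le-q$, which proves global asymptotic stability. Integration along any solution that converges to the target proves optimality for (3). $\square$

## Appendix B. Proof of Lemma 2

The map $u=(x_1,F_1,\dots,F_{n-1})$ has a triangular Jacobian with positive diagonal, so it is an orientation-preserving chart near $0$. As a function of $u$, the closed-loop right-hand side is $(u_2,\dots,u_n,\Phi(u))$, where $\Phi=F_n+bk$.

Contracting the last $n-1$ arguments of $\Phi$ to zero creates no further zeros of this map. The index of the equilibrium is therefore $(-1)^{n-1}$ times the local degree of the scalar function $\Phi(\cdot,0)$.

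An asymptotically stable equilibrium in $\mathbb R^n$ has index $(-1)^n$ [16]. The scalar degree is thus $-1$, and

$$\Phi(y,0)=b\big(k(\bar x(y))-\bar\omega(y)\big)<0$$

for small $y>0$. The difference $k(\bar x(y))-\bar\omega(y)$ cannot vanish at any $y>0$, since a zero would be a second closed-loop equilibrium. By continuity, it is negative for all $y>0$. $\square$
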